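# Event Studies under Time-Varying Unmeasured Confounding: From Bridge Functions to Sharp Ellipsoidal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbens, Kallus and Mao (2021) show that bridge functions identify the effect in the first treated period of a short panel, even when the $r$ unmeasured confounders follow an autoregression. We ask what the same model identifies in later periods. The means and covariances confine the path of effects to an explicit ellipsoid, typically of dimension $r-1$. With normal data every point of it is attained, and adding periods does not shrink it to a point. We then allow arbitrary selection rules and non-normal confounders. Under normal shocks and a moment condition, we find the exact identified set, and with nondegenerate innovations we give a necessary and sufficient condition for point identification. Selection from a normal population can itself restore identification, but for a rare treatment this requires more than order $\sqrt N$ treated units. We also give $\sqrt N$-consistent estimators of the bounds that do not require knowing $r$.

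## 1 Introduction

Panel studies of a policy usually report an event study, with one average effect for each period after adoption. Imbens, Kallus and Mao (2021), henceforth IKM, identify such effects in a linear factor model with a fixed number of periods. They transform pre-treatment outcomes by a *bridge function*, which they learn from later outcomes. They give two separate extensions, one to several treated periods and one to confounders that evolve over time. The second covers only the period of adoption.

In this paper we ask whether the rest of the event study is identified when the confounders evolve. In general it is not, by bridge functions or any other method. The obstacle is the timing of information. A vector of confounders can receive a shock that is invisible in the current outcome and shows up in the next. Covariances cannot tell whether that shock arrived before or after units selected into treatment. The timing is irrelevant for the period of adoption and matters afterward.

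We determine how much ambiguity this creates.

1. The first two moments confine the effects to a closed-form ellipsoid, which is sharp for normal data (Theorem 1). One diameter joins selection on past outcomes to selection on future outcomes.
2. Non-normal directions of the confounder remove dimensions from the ellipsoid. Under normal shocks we obtain the exact identified set for every selection rule (Theorem 2) and an exact criterion for point identification (Corollary 2).
3. When the only non-normality is that created by rare selection, the threshold for consistent estimation is $\sqrt N$ treated units (Theorem 3).

Section 2 gives the model, an example and the related work. Section 3 contains the identification results and Section 4 treats estimation. Section 5 discusses extensions and limits, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Setup

We observe $N$ i.i.d. units in periods $-T_0,\dots,T_1$. Units with $A=1$ are treated from period $0$ on, so $Y_t=Y_t(1)$ if $A=1$ and $t\ge0$, and $Y_t=Y_t(0)$ otherwise. Treated outcomes are unrestricted. We suppress covariates; Section 3 can be read conditionally on them.

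Write $\mathbb E_a$, $\mathrm{Var}_a$ and $\mathrm{Cov}_a$ for moments given $A=a$, and let
$$\mu=\mathbb E_0[Y],\qquad \Sigma=\mathrm{Var}_0(Y),\qquad d=\mathbb E_1[Y(0)]-\mu .$$
The selection gap $d_t$ is observed for $t<0$. For $t\ge0$ the average effect on the treated is $\tau_t=\mathbb E_1[Y_t]-\mu_t-d_t$, so it suffices to study $d_t$.

**Assumption 1 (Time-Varying Confounders).** With $U_t\in\mathbb R^r$, $r\ge1$, and finite second moments,
$$Y_t(0)=b_t+V_t^\top U_t+\epsilon_t,\qquad U_{t+1}=\Gamma_tU_t+\eta_t .$$

- (a) The $\epsilon_t$ have mean zero, are mutually independent, and are jointly independent of $(A,\{U_t\})$.
- (b) $\mathbb P(A=1\mid\{U_t\})$ is a function of $U_0$ with values in $(0,1)$.
- (c) For $t\ge0$, $\eta_t$ is independent of $(U_s)_{s\le t}$. For $t<0$, it is uncorrelated with $(U_s)_{s\le t}$ among controls.
- (d) For $t<0$, $\mathbb E[U_t\mid U_0]$ is affine in $U_0$.

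**Assumption 2 (Informative Proxies).** The covariance $H$ between $(Y_t)_{t>0}$ and $(Y_t)_{t<0}$ among controls has rank $r$.

This is IKM's time-varying model with serially independent errors, with the independence and orthogonality used in their proofs written out. Assumption 2 combines their rank conditions. Shocks may have singular variances. We absorb locations into $b_t$ so that $\mathbb E_0[U_t]=0$.

A *structure* is a choice of coefficients and distributions satisfying the assumptions in force. The *identified set* collects the values of $(d_t)_{t\ge0}$ over all structures that generate the observed law.

**Notation.** We use the index sets $\mathtt{pre}=\{t<0\}$, $\mathtt{post}=\{t>0\}$, $p=\{t\le0\}$ and $f=\{t\ge0\}$. Subscripts such as $>t$ have the obvious meaning. The pseudoinverse of $X$ is $X^\dagger$. For symmetric matrices, $[P_1,P_2]=\{P':P_1\preceq P'\preceq P_2\}$ in the positive semidefinite order.

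### 2.1 Special Example: Alternating Tests

Let $U_t=(u_t,v_t)$ be two skills. Among controls they are independent stationary normal autoregressions with unit variance and coefficient $\phi\in(0,1)$. Skill $u$ is tested in even periods and skill $v$ in odd periods, with normal errors. Among the treated, $U_0$ is normal with a shifted mean and the same variance. Then $d_1=d_{-1}$.

Now set $\mathrm{Corr}_0(v_{-1},v_0)=a$ and $\mathrm{Corr}_0(v_0,v_1)=\phi^2/a$ for any $a\in[\phi^2,1]$, and set $\mathbb E_1[v_0]=d_{-1}/a$. Since $v_0$ is never tested, the observed law does not change. However,
$$d_1=\phi^2d_{-1}/a^2\quad\text{ranges from }\phi^2d_{-1}\text{ to }\phi^{-2}d_{-1}.$$
This holds for every $T_0$ and $T_1$, so even the sign of $\tau_1$ can be undetermined in an arbitrarily long panel.

### 2.2 Existing Approaches and Their Limitations

**Bridge Functions.** IKM build on the proxy methods of Miao et al. (2018) and Deaner (2018). To reach period $t$ with time-invariant confounders, they use outcomes after $t$ as instruments. They do not propose this for evolving confounders, and it fails there: in the example it returns $\phi^{-4}d_2$ in place of $d_2$. Callaway and Karami (2023) and Fusejima and Ishihara (2025) reach later periods through covariates, also with time-invariant confounders.

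**Hidden Markov Models.** The closest recent work is Ishimaru (2026), who notes that this proxy strategy breaks down when the latent state evolves. Using Hu and Schennach (2008), Ishimaru identifies all horizons when the law of a reference-period outcome separates all values of the state. That paper points out that the condition fails when a multivariate state enters through a single index, as in Assumption 1. For that case it assumes that the latent conditional laws are identified by other means. We determine what is identified in that case for the linear model.

**Errors in Variables and Stochastic Realization.** Several of our tools are classical. Leamer (1987) shows that forward and reverse regression bounds become an ellipsoid in a system with unrestricted error covariances. The matrix interval of state variances, and the construction of states by projection, come from stochastic realization theory (Akaike, 1975; Lindquist and Picci, 2015). Identification through non-normality goes back to Geary (1942) and Reiersøl (1950); see Ben-Moshe (2021) for multiple regression.

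**Summary.** These tools do not by themselves give the identified set here. Assumption 1 demands independent errors and an $r$-dimensional state at every date, so a static errors-in-variables bound is too wide. The pre-treatment law of the treated imposes further constraints. We account for both.

## 3 Identification via Extreme Bridge Functions

We first remove as much noise as the data allow. Call $t$ *interior* if $\Sigma_{>t,<t}$ has rank $r$. Period $0$ is interior. Put
$$D_t=\Sigma_{t,t}-\Sigma_{t,<t}\,\Sigma_{>t,<t}^\dagger\,\Sigma_{>t,t}$$
for interior $t$, and $D_t=0$ otherwise. Define
$$S=\Sigma-\mathrm{diag}(D),\qquad Z_t=Y_t(0)-\mu_t-\epsilon_t\,\mathbb 1\{t\text{ interior}\}.$$

**Lemma 1.** Under Assumptions 1 and 2, $S=\mathrm{Var}_0(Z)$, and $S_{\ge t,\le t}$ has rank at most $r$ for every $t$.

Let $O$ have rows $V_t^\top\Gamma_{t-1}\cdots\Gamma_0$ for $t\ge0$, and let
$$C=\mathrm{Cov}_0(U_0,Z_p),\qquad P=\mathrm{Var}_0(U_0),\qquad \lambda=P^{-1}\mathbb E_1[U_0].$$

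**Lemma 2.** Under Assumptions 1 and 2, $O_{\mathtt{post}}$, $C_{\mathtt{pre}}$ and $P$ have rank $r$, and
$$K:=S_{f,p}=OC,\qquad d_p=C^\top\lambda,\qquad d_f=OP\lambda. \tag{1}$$
Moreover, $P\in[P^-,P^+]$ and $P^-V_0=PV_0=P^+V_0$, where
$$P^-=CS_{p,p}^\dagger C^\top\succ0,\qquad P^+=(O^\top S_{f,f}^\dagger O)^{-1}.$$

The observed matrix $K$ determines $(O,C)$ up to a change of basis for $U_0$. We fix one basis and express all observationally equivalent structures in it. Then $d_{\mathtt{pre}}$ determines $\lambda$, and $P^\pm$ are known. The only unknown in (1) is $P$.

For $P_1\preceq P_2$ with difference $X=P_2-P_1$, define the ellipsoid
$$\mathcal E(P_1,P_2)=\Big\{\tfrac12O(P_1+P_2)\lambda+\tfrac12\sqrt{\lambda^\top X\lambda}\;OX^{1/2}u:\ \|u\|\le1\Big\}.$$
Its projection along weights $\omega$ is an interval of length
$$\sqrt{(\lambda^\top X\lambda)\,(\omega^\top OXO^\top\omega)}. \tag{2}$$

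**Theorem 1.** Let Assumptions 1 and 2 hold.

1. $d_f\in\mathcal E(P^-,P^+)$.
2. Every point of $\mathcal E(P^-,P^+)$ is the value of $d_f$ in a structure with logistic selection, jointly normal latent variables among controls, and
$$Y\mid A=0\sim\mathrm N(\mu,\Sigma),\qquad Y_{\mathtt{pre}}\mid A=1\sim\mathrm N(\mu_{\mathtt{pre}}+d_{\mathtt{pre}},\Sigma_{\mathtt{pre},\mathtt{pre}}). \tag{3}$$
If the observed law satisfies (3), the identified set equals $\mathcal E(P^-,P^+)$.

Joint normality among controls is the example that IKM give for their conditions, so the theorem is sharp in their leading case.

The points $d^\pm=OP^\pm\lambda$ are the ends of a diameter. Each is linear in $d_{\mathtt{pre}}$, and we call the two linear maps the *extreme bridge functions*. At $d^-$, the confounder $U_0$ is a function of the denoised past $Z_p$. At $d^+$, it is a function of the denoised future $Z_f$, so units select with foresight.

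**Corollary 1.** Under Assumptions 1 and 2, let $\Delta=P^+-P^-$ and $Q=\mathrm{Var}_0(\eta_{-1})$.

1. $d_0$ is identified. If $V_0\ne0$, the ellipsoid has dimension at most $r-1$. It is then a point for $r=1$ and the segment from $d^-$ to $d^+$ for $r=2$.
2. For all $T_0$ and $T_1$, $\ \Delta\succeq P-P^-\succeq Q-QV_0(V_0^\top QV_0)^\dagger V_0^\top Q$.
3. If $U_t$ is constant, any $r$ consecutive $V_t$ are linearly independent, and $T_0,T_1\ge2r-1$, then $\Delta=0$.

Part 1 recovers IKM's result for period $0$. Part 2 and (2) bound the width from below by a quantity that does not depend on the length of the panel. Part 3 shows that the bounds collapse when the confounders are in fact constant, without this being assumed.

For $r=2$ the result resembles the bracketing of Angrist and Pischke (2009). For $r\ge3$ bracketing fails. Take three skills as in Section 2.1, tested in rotation starting with the first at $t=0$, with $T_0,T_1\ge5$ and $\lambda=(0,0,1)^\top$. Then
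$$P^-=\mathrm{diag}(1,\phi^4,\phi^2),\qquad P^+=\mathrm{diag}(1,\phi^{-2},\phi^{-4}).$$
Both extreme bridge functions give $d_1=0$, yet the identified set is $|d_1|\le(1-\phi^6)/(2\phi^2)$.

We next use the whole distribution. For this we strengthen Assumption 1(d). The structures in Theorem 1(2) satisfy the stronger condition.

**Assumption 3 (Additive Past).** $U_{\mathtt{pre}}-\mathbb E[U_{\mathtt{pre}}\mid U_0]$ is independent of $U_0$.

Let $\kappa(w)=\log\mathbb E_0[e^{iw^\top U_0}]$ near $w=0$, and define the subspaces
$$\mathcal G=\{c\in\mathbb R^r:\ c^\top\nabla\kappa\text{ is linear near }0\},\qquad\mathcal N=(P\mathcal G)^\perp .$$
Let the columns of $M$ be a basis of $\mathcal N$. When $U_0$ has a moment generating function among controls, it is the sum of a linear function of $M^\top U_0$ and an independent normal vector. Thus $\mathcal N$ is the non-Gaussian subspace of Blanchard et al. (2006).

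For $X\succeq0$ write $X_M=XM(M^\top XM)^\dagger M^\top X$, with $X_M=0$ if $\mathcal N=\{0\}$. Put
$$P^-_{\mathcal N}=P^-+(P-P^-)_M,\qquad P^+_{\mathcal N}=P^+-(P^+-P)_M .$$

We say that *shocks are normal* if $Y(0)-\mathbb E[Y(0)\mid U_0]$ is normal. In that case the observed law defines functions $R_0,R_1$ on $\mathbb R^r$ by
$$R_a(C_{\mathtt{pre}}s)=\mathbb E_a\big[e^{is^\top(Y_{\mathtt{pre}}-\mu_{\mathtt{pre}})}\big]\,e^{s^\top\Sigma_{\mathtt{pre},\mathtt{pre}}s/2}. \tag{4}$$
Call $P'\succ0$ *admissible* if $R_a(w)e^{-w^\top P'^{-1}w/2}$, for $a=0,1$, are the characteristic functions of two mutually absolutely continuous laws.

**Theorem 2.** Let Assumptions 1–3 hold.

1. The observed law determines $\mathcal N$ and $P^\pm_{\mathcal N}$, and the identified set is contained in $\mathcal E(P^-_{\mathcal N},P^+_{\mathcal N})$.
2. Suppose that in the true structure shocks are normal and $\mathbb E_0[e^{w^\top U_0}]$ is finite near $w=0$. Then the identified set is exactly
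$$\{OP'\lambda:\ P'\in[P^-_{\mathcal N},P^+_{\mathcal N}],\ P'\text{ admissible}\}.$$
It contains $\mathcal E(P^-_{\mathcal N},P)$ for every selection rule. It equals $\mathcal E(P^-_{\mathcal N},P^+_{\mathcal N})$ if the log odds of treatment are $g(M^\top U_0)+\beta^\top U_0$ for some function $g$ and vector $\beta$.

Competing structures in part 2 are not assumed to have normal shocks. The inner and outer ellipsoids together give an exact criterion.

**Corollary 2.** Assume the conditions of Theorem 2(2) and $Q\succ0$, with any selection rule. Let $\mathcal K=\mathcal N+\mathrm{span}(V_0)$. Then
$$\omega^\top d_f\text{ is point identified}\iff\lambda\in\mathcal K\ \text{ or }\ O^\top\omega\in\mathcal K .$$
If $\lambda\notin\mathcal K$, the identified set has affine dimension $r-\dim\mathcal K$. The implication $\Leftarrow$ needs only Assumptions 1–3.

The whole event study is therefore identified exactly when the selection index $\lambda^\top U_0$ is a combination of the current signal $V_0^\top U_0$ and the non-normal components of $U_0$.

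## 4 Estimation

Selection from a normal population typically skews the controls, as in Heckman (1979). By Corollary 2 this can identify every horizon, so one might hope to dispense with the bounds. The next result shows how many treated units that requires.

Fix $(\mu,\Sigma,\lambda)$ as in Section 3 with $\lambda\neq0$. For each $P'\in[P^-,P^+]$, Lemma 4 in the appendix gives a normal autoregression with independent shocks, outcome moments $(\mu,\Sigma)$ and $\mathrm{Var}(U_0)=P'$. Let $\mathbb P_{P',\pi}$ be the structure in which the *whole population* follows it, $Y_f(1)=0$, and the odds of treatment are
$$\pi\exp(\lambda^\top U_0-\lambda^\top P'\lambda/2).$$
For small $\pi$, about $N\pi$ units are treated.

**Theorem 3.** For each $P'$ and all small $\pi>0$, $d_f$ is point identified at $\mathbb P_{P',\pi}$ under Assumptions 1–3. If $\pi=\pi_N\to0$, then $d_f\to OP'\lambda$, and the following hold.

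1. If $N\pi_N/\sqrt N\to\infty$, then $\hat d_t=\hat d_s\,\hat k_{tss}/\hat k_{sss}$ is consistent for every $t\ge0$. Here $s<0$ is any period with $(C^\top\lambda)_s\ne0$, $\hat d_s$ is the sample gap, and $\hat k$ denotes third central moments of the control outcomes.
2. If $N\pi_N/\sqrt N\to0$, then for any two values of $P'$ the total variation distance between the laws of the sample tends to zero.

Below the threshold, no test separates any two points of $\mathcal E(P^-,P^+)$. This holds even when the population is known to be normal and selection is known to be logistic.

We now estimate the bounds of Theorem 1 under a fixed law. They can be written without choosing a basis. With $F=(K^\top S_{f,f}^\dagger K)^\dagger-S_{p,p}^\dagger$,
$$d_0=d_{\mathtt{pre}}^\top H^\dagger\Sigma_{\mathtt{post},0},\qquad d^-=KS_{p,p}^\dagger d_p,\qquad d^+=d^-+KFd_p. \tag{5}$$
The vector $H^\dagger\Sigma_{\mathtt{post},0}$ is IKM's minimal bridge coefficient for centered outcomes. The bounds on $\omega^\top\tau$ are
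$$\tau^\pm=\omega^\top\Big(\mathbb E_1[Y_f]-\mu_f-\frac{d^-+d^+}2\Big)\pm\frac12\sqrt{q_1q_2}, \tag{6}$$
where $q_1=d_p^\top Fd_p$ and $q_2=\omega^\top KFK^\top\omega$.

These are functions of $\mathbb E[\chi]$ for $\chi=(A,\,AY,\,(1-A)Y,\,(1-A)\mathrm{vec}\,YY^\top)$. Define $\hat\tau^\pm$ by substituting the sample mean, with a threshold $c_N$ used in two ways:

- In every rank and pseudoinverse, including $r=\mathrm{rank}\,H$, treat singular values below $c_N$ as zero.
- Drop the square root if $\min(\hat q_1,\hat q_2)<c_N$.

Let $\hat\sigma^2_\pm$ be the delta-method variances with these thresholding decisions held fixed.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $\mathbb E\|Y\|^4<\infty$, $c_N\to0$ and $\sqrt Nc_N\to\infty$. Then $\sqrt N(\hat\tau^\pm-\tau^\pm)$ is jointly asymptotically normal with mean zero, and $\hat\sigma_\pm^2$ are consistent for the variances. If both variances are positive and $z=\Phi^{-1}(1-\alpha/2)$, then
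$$\big[\hat\tau^--z\hat\sigma_-/\sqrt N,\ \hat\tau^++z\hat\sigma_+/\sqrt N\big]$$
contains $[\tau^-,\tau^+]$ with limiting probability at least $1-\alpha$.

The theorem covers the case where the bounds collapse. Like IKM's inference, it is pointwise in the underlying law.

## 5 Discussions

**Delay between Selection and Treatment.** Suppose that selection depends on $U_0$ but treatment starts in period $k$, so that $d_0,\dots,d_{k-1}$ are observed. The structures in Theorem 1(2) have $Y(0)\mid A=1\sim\mathrm N(\mu+d,\Sigma)$. For such data the identified set is the section of the ellipsoid at the observed gaps. One reference period adds nothing, because $d_0$ is already identified. A delay of $r$ periods identifies every horizon if the first $r$ rows of $O$ are linearly independent.

**Stationarity.** Constant coefficients do not remove the ambiguity. In a stationary normal model with $Q\succ0$, take a small symmetric $X$ with $XV=0$. Replace $(P,Q)$ by $(P+X,\,Q+X-\Gamma X\Gamma^\top)$ and keep $\lambda$. The law (3) is unchanged, while $d_f$ moves by $OX\lambda$.

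**Limits of the Results.** With non-normal shocks, we prove only the outer bounds and the sufficiency half of Corollary 2. Further restrictions on $\Gamma_t$ or on the innovation variances may shrink the identified set.

## 6 Conclusions

With evolving confounders, the period of adoption is special, because its effect does not depend on what units knew in advance. Later effects do, and for normal data the possible paths fill an ellipsoid with selection on the past and selection on the future at opposite ends. A longer panel does not remove this ambiguity, while non-normal confounders or a delay before treatment can. The bounds use the same moments as the minimal bridge function and can be reported alongside it.

## References

Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM Journal on Control* 13.

Anderson, W. N. and Trapp, G. E. (1975). Shorted operators II. *SIAM Journal on Applied Mathematics* 28.

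Angrist, J. and Pischke, J.-S. (2009). *Mostly Harmless Econometrics*. Princeton University Press.

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7.

Callaway, B. and Karami, S. (2023). Treatment effects in interactive fixed effects models with a small number of time periods. *Journal of Econometrics* 233.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Fusejima, K. and Ishihara, T. (2025). Identification and estimation of treatment effects in a linear factor model with fixed number of time periods. arXiv:2503.21763.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47.

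Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Imbens, G., Kallus, N. and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Leamer, E. (1987). Errors in variables in linear systems. *Econometrica* 55, 893–909.

Lindquist, A. and Picci, G. (2015). *Linear Stochastic Systems*. Springer.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

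## Appendix A: Proofs

### A.1 Proofs in Section 3

By Assumption 1(b,c), for $t\ge0$ the innovation $\eta_t$ is independent of $(A,(U_s)_{s\le t})$. Hence, among controls, every $\eta_t$ is uncorrelated with $(U_s)_{s\le t}$.

#### A.1.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $O^{(t)}$ have rows $V_s^\top\Gamma_{s-1}\cdots\Gamma_t$ for $s>t$. Let $C^{(t)}=\mathrm{Cov}_0(U_t,Y_{<t})$ and $P^{(t)}=\mathrm{Var}_0(U_t)$. Then
$$\Sigma_{>t,<t}=O^{(t)}C^{(t)},\qquad\Sigma_{t,<t}=V_t^\top C^{(t)},\qquad\Sigma_{>t,t}=O^{(t)}P^{(t)}V_t .$$
For interior $t$ both factors have rank $r$, so $D_t=\Sigma_{t,t}-V_t^\top P^{(t)}V_t=\mathrm{Var}(\epsilon_t)$. Thus $S=\mathrm{Var}_0(Z)$.

The matrix $S_{\ge t,\le t}$ has the form
$$\begin{pmatrix}\Sigma_{t,<t}&x\\ \Sigma_{>t,<t}&\Sigma_{>t,t}\end{pmatrix}.$$
At $x=V_t^\top P^{(t)}V_t$ it factors through $\mathbb R^r$, which settles interior $t$.

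Otherwise $h=\mathrm{rank}\,\Sigma_{>t,<t}\le r-1$. If $\Sigma_{t,<t}$ lies in the row space of $\Sigma_{>t,<t}$, or $\Sigma_{>t,t}$ lies in its column space, the rank is at most $h+1\le r$. If neither holds, the rank is $h+2$ for every $x$. It then equals the rank at $x=V_t^\top P^{(t)}V_t$, which is at most $r$. ∎

*Proof of Lemma 2.* Since $Z_0=V_0^\top U_0$, the vector $Z_f-OU_0$ has mean zero and is independent of $(U_0,Z_p,A)$. This gives $K=OC$ and $d_f=O\,\mathbb E_1[U_0]$. The submatrix $H=O_{\mathtt{post}}C_{\mathtt{pre}}$ has rank $r$, so both factors do. Since $C$ has rank $r$, $P$ is invertible.

By Assumption 1(a,b,d), $\mathbb E[Z_p\mid U_0,A]$ is an affine function of $U_0$ alone. It must be the control regression $C^\top P^{-1}U_0$. Hence $d_p=C^\top\lambda$.

Among controls, the regressions of $U_0$ on $Z_p$ and on $Z_f$ have residual variances
$$P-CS_{p,p}^\dagger C^\top\succeq0,\qquad P-PO^\top S_{f,f}^\dagger OP\succeq0. \tag{7}$$
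The columns of $C^\top$ lie in the range of $S_{p,p}$, and those of $O$ lie in the range of $S_{f,f}$. So $P^-$ and $O^\top S_{f,f}^\dagger O$ are positive definite, and (7) gives $P^-\preceq P\preceq P^+$. Both regressions include $V_0^\top U_0$ as a regressor, so both matrices in (7) annihilate $V_0$. This gives $P^\pm V_0=PV_0$. ∎

#### A.1.2 Supporting Lemmas

The first lemma is standard matrix analysis. Compare Leamer (1987) for part 1 and Anderson and Trapp (1975) for part 2.

**Lemma 3.**

1. $\{OP'\lambda:P'\in[P_1,P_2]\}=\mathcal E(P_1,P_2)$.
2. $\{P'\in[P^-,P^+]:P'M=PM\}=[P^-_{\mathcal N},P^+_{\mathcal N}]$. For $X\succeq0$, $\ker(X-X_M)=\mathcal N+\ker X$.

*Proof.* (1) With $X=P_2-P_1$, the interval consists of the matrices $\frac12(P_1+P_2)+\frac12X^{1/2}JX^{1/2}$ with $J$ symmetric and $\|J\|\le1$. For fixed $z$, the vectors $Jz$ fill the ball of radius $\|z\|$, as multiples of reflections show. Take $z=X^{1/2}\lambda$.

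(2) We have $c^\top(X-X_M)c=\min_a(c-Ma)^\top X(c-Ma)$. This gives the kernel, and shows $0\preceq X_M\preceq X$ and $X_MM=XM$. Also, $X_M$ depends on $X$ only through $XM$.

If $P'\in[P^-,P^+]$ and $P'M=PM$, then $P'-P^-\succeq(P'-P^-)_M=(P-P^-)_M$. So $P'\succeq P^-_{\mathcal N}$, and likewise $P'\preceq P^+_{\mathcal N}$. Conversely, $P^\pm_{\mathcal N}M=PM$, so $0\preceq P'-P^-_{\mathcal N}\preceq P^+_{\mathcal N}-P^-_{\mathcal N}$ forces $P'M=PM$. ∎

Let $B(P')$ be the matrix that stacks $C_{\mathtt{pre}}^\top$ above $OP'$.

**Lemma 4.** For every $P'\in[P^-,P^+]$ there is a system
$$Y'_t=\mu_t+V_t'^\top U'_t+\epsilon'_t,\qquad U'_{t+1}=\Gamma'_tU'_t+\eta'_t,\qquad U'_t\in\mathbb R^r,$$
in which $U'_{-T_0}$ and all shocks are independent centered normals, and
$$\mathrm{Var}(Y')=\Sigma,\qquad\mathrm{Var}(U'_0)=P',\qquad\mathrm{Cov}(Y',U'_0)=B(P').$$

*Proof.* **Step I: The state at time 0.** The matrix
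$$\begin{pmatrix}S_{p,p}&C^\top\\C&P^-\end{pmatrix}$$
is the control variance of $(Z_p,\,CS_{p,p}^\dagger Z_p)$. It stays positive semidefinite when $P^-$ is raised to $P'$. Let $(Z'_p,U'_0)$ be centered normal with the resulting variance.

Let $E=(S_{f,f}^\dagger)^{1/2}O$. Multiplying $E(E^\top E)^{-1}E^\top\preceq I$ on both sides by $S_{f,f}^{1/2}$ gives $OP^+O^\top\preceq S_{f,f}$. We may therefore set $Z'_f=OU'_0+\xi$, with an independent $\xi\sim\mathrm N(0,S_{f,f}-OP'O^\top)$.

Now $\mathrm{Cov}(Z'_f,Z'_p)=OC=S_{f,p}$. The two definitions of $Z'_0$ have both variances and their covariance equal to $S_{0,0}$, so they agree almost surely. Thus $\mathrm{Var}(Z')=S$. The coordinate $\xi_0$ is both a function of $(Z'_p,U'_0)$ and independent of it, so it is zero. Hence $Z'_0\in\mathcal X_0:=\mathrm{span}(U'_0)$.

**Step II: Earlier states.** For $t\le0$ let $\mathcal F_t=\mathrm{span}(U'_0,Z'_t,\dots,Z'_0)$, so $\mathcal F_0=\mathcal X_0$. For $t<0$ let $\mathcal X_t$ be the $L^2$ projection of $\mathrm{span}(Z'_{\le t})$ onto $\mathcal F_t$. It contains $Z'_t$, and its dimension is the rank of the covariance between the generators of the two spans. Since $\mathrm{Cov}(U'_0,Z'_{\le t})=O^\dagger S_{f,\le t}$, this rank is at most that of $S_{\ge t,\le t}$, hence at most $r$ by Lemma 1.

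By iterated projection, $\mathcal X_{t-1}$ projects onto $\mathcal F_t$ inside $\mathcal X_t$. Also, $\mathcal F_t$ contains $\mathcal X_t,\dots,\mathcal X_0$. So $\mathcal X_0,\mathcal X_{-1},\dots$ is a Gaussian Markov chain, and so is its time reversal.

**Step III: Later states.** For $t\ge0$ let $\mathcal P_t=\mathrm{span}(U'_0,Z'_{\le t})$. For $t>0$ let $\mathcal X_t$ be the projection of $\mathrm{span}(Z'_{\ge t})$ onto $\mathcal P_t$. It contains $Z'_t$. Since $\mathrm{Cov}(Z'_{\ge t},U'_0)=S_{\ge t,p}C^\dagger P'$, its dimension is again at most $r$.

The space $\mathcal X_{t+1}$ projects onto $\mathcal P_t$ inside $\mathcal X_t$. For $t>0$ this is iterated projection, and for $t=0$ it follows from the independence of $\xi$. As $\mathcal P_t$ contains every $\mathcal X_s$ with $s\le t$, the whole sequence is Markov.

**Step IV: Coordinates.** For $t\ne0$ let $U'_t$ list a basis of $\mathcal X_t$, padded with zeros to length $r$. A centered Gaussian Markov chain is an autoregression with independent normal innovations. Write $Z'_t=V_t'^\top U'_t$ and add independent $\epsilon'_t\sim\mathrm N(0,D_t)$. ∎

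**Lemma 5.** Let $\nu_0,\nu_1$ be mutually absolutely continuous laws with finite second moments, where $\nu_0$ has mean $0$ and variance $P'\in[P^-,P^+]$. Draw a nondegenerate binary $A$ and then $U'_0\sim\nu_A$. Draw all other variables from their conditional law given $U'_0$ in Lemma 4, and set $Y(0)=Y'$. Then Assumptions 1–3 hold. With $B'=B(P')$,
$$Y(0)=\mu+B'P'^{-1}U'_0+\zeta,\qquad\zeta\sim\mathrm N(0,\Sigma-B'P'^{-1}B'^\top), \tag{8}$$
where $\zeta$ is independent of $(U'_0,A)$.

*Proof.* The errors, the innovations with $t\ge0$, and the residual of $U'_{\mathtt{pre}}$ on $U'_0$ keep their joint law and are independent of $(U'_0,A)$. This gives Assumption 1(a,d), the first half of 1(c), Assumption 3 and (8). Mutual absolute continuity gives 1(b). All control second moments are those of Lemma 4, which gives the rest of 1(c) and Assumption 2. ∎

To match an observed law, we use its value of $\mathbb P(A=1)$ and draw $Y_f(1)$ from its conditional law of $Y_f$ given $Y_{\mathtt{pre}}$ and $A=1$. It then suffices to match the laws of $Y$ among controls and of $Y_{\mathtt{pre}}$ among the treated.

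#### A.1.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Part 1 follows from Lemmas 2 and 3. For part 2, apply Lemma 5 with $\nu_a=\mathrm N(aP'\lambda,P')$. The log odds are affine in $U'_0$. By (8), $Y(0)\mid A=a\sim\mathrm N(\mu+aB'\lambda,\Sigma)$, where $B'\lambda$ stacks $d_{\mathtt{pre}}$ above $OP'\lambda$. Lemma 3(1) completes the proof. ∎

*Proof of Corollary 1.* (1) We have $\Delta V_0=0$, and the first row of $O$ is $V_0^\top$. An ellipsoid of dimension at most one equals its diameter.

(2) Each coordinate of $Z_p$ is a linear function of $(U_{\mathtt{pre}},\epsilon_{\mathtt{pre}},V_0^\top\eta_{-1})$. Regressing $U_0$ on this larger set leaves residual variance $Q-QV_0(V_0^\top QV_0)^\dagger V_0^\top Q$. Compare with (7).

(3) All periods with $|t|\le r-1$ are interior, so $U_0$ is a linear function of $Z_p$ and also of $Z_f$. Both matrices in (7) vanish. ∎

#### A.1.4 Proofs of Theorem 2 and Corollary 2

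*Proof of Theorem 2.* **Step I: The non-normal subspace.** Let $\psi(s,v)$ be the log characteristic function of the centered $(Y_{\mathtt{pre}},Y_{\mathtt{post}})$ among controls. By Assumptions 1 and 3, $U_0$ and the residuals of these two blocks on $U_0$ are mutually independent. So near zero,
$$\psi(s,v)=\kappa(x+y)+\kappa_1(s)+\kappa_2(v),\qquad x=P^{-1}C_{\mathtt{pre}}s,\quad y=O_{\mathtt{post}}^\top v, \tag{9}$$
where $\kappa_1,\kappa_2$ belong to the residuals. All gradients vanish at zero, so
$$\nabla\psi(s,v)-\nabla\psi(s,0)-\nabla\psi(0,v)=\begin{pmatrix}C_{\mathtt{pre}}^\top P^{-1}\\O_{\mathtt{post}}\end{pmatrix}\big\{\nabla\kappa(x+y)-\nabla\kappa(x)-\nabla\kappa(y)\big\}.$$

Both $x$ and $y$ range over neighborhoods of zero. A real vector $c$ annihilates the term in braces for all small $x,y$ exactly when the continuous function $c^\top\nabla\kappa$ is locally additive, that is, when $c\in\mathcal G$. Since $\mathcal G^\perp=P\mathcal N$, on all small enough neighborhoods the real and imaginary parts of the left side span
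$$\{(C_{\mathtt{pre}}^\top n,\ O_{\mathtt{post}}Pn):n\in\mathcal N\}.$$
This space is observed, and $C_{\mathtt{pre}}^\top$ and $O_{\mathtt{post}}$ are injective. So every observationally equivalent structure has the same $\mathcal N$, and its variance $P'$ satisfies $P'M=PM$. Lemmas 2 and 3 give part 1.

**Step II: The functions $R_a$.** Assume the conditions of part 2 and put $L=P^{-1}U_0$. Then (8) holds for the true structure with $P'=P$. Setting $R_a(w)=\mathbb E_a[e^{iw^\top L}]e^{w^\top P^{-1}w/2}$, we obtain
$$\mathbb E_a\big[e^{iz^\top(Y(0)-\mu)}\big]=R_a\big(B(P)^\top z\big)\,e^{-z^\top\Sigma z/2}, \tag{10}$$
which agrees with (4).

Let $\rho=\log R_0$ near zero. Then $P\nabla\rho(w)=\nabla\kappa(P^{-1}w)+w$. This is orthogonal to $\mathcal G$, because $\nabla^2\kappa(0)=-P$. So the real and imaginary parts of $\nabla\rho$ lie in $\mathcal N$, and
$$R_0(w+x)=R_0(w)\quad\text{for }x\perp\mathcal N \tag{11}$$
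holds for small $w$ and $x$. The moment condition makes $R_0$ real analytic on $\mathbb R^r$, so (11) holds for all $w$ and all $x\perp\mathcal N$.

**Step III: Admissibility is necessary.** Take an observationally equivalent structure, and define $L'$, $\rho'$ and $\kappa_1'$ for it in the same way. By (9), with $w=C_{\mathtt{pre}}s$,
$$\nabla_v\psi(s,0)=O_{\mathtt{post}}\{P\nabla\rho(w)-w\},$$
and the same holds with primes. Hence $P'\nabla\rho'=P\nabla\rho=P'\nabla\rho$, where the last step uses $P'M=PM$. So $\rho'=\rho$ near zero.

Computing $\psi(s,0)$ from (10) and from the primed version of (9) gives
$$\kappa'_1(s)=-\tfrac12s^\top\big(\Sigma_{\mathtt{pre},\mathtt{pre}}-C_{\mathtt{pre}}^\top P'^{-1}C_{\mathtt{pre}}\big)s$$
near zero. A characteristic function that agrees with a normal one near zero agrees with it everywhere. So the residual $Y_{\mathtt{pre}}-\mu_{\mathtt{pre}}-C_{\mathtt{pre}}^\top L'$ is normal, and it is independent of $(L',A)$. By (4),
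$$\mathbb E_a[e^{iw^\top L'}]=R_a(w)e^{-w^\top P'^{-1}w/2}.$$
Assumption 1(b) makes these two laws mutually absolutely continuous.

**Step IV: Admissibility is sufficient.** Let $P'\in[P^-_{\mathcal N},P^+_{\mathcal N}]$ be admissible, and let $L'$ given $A=a$ have the corresponding law. Its characteristic function is twice continuously differentiable, so second moments exist. Differentiating at zero gives $\mathbb E_a[L']=a\lambda$ and $\mathrm{Var}_0(L')=P'^{-1}$.

Apply Lemma 5 to the laws of $P'L'$. The new structure has $d_f=OP'\lambda$ and satisfies (10) with $B(P')$ in place of $B(P)$. These two matrices have the same pre-treatment rows, so the law of $Y_{\mathtt{pre}}$ among the treated is unchanged. Also $\{B(P')-B(P)\}M=0$, so by (11) the law of $Y$ among controls is unchanged.

**Step V: Two classes of admissible matrices.** If $0\prec P'\preceq P$, add an independent $\mathrm N(0,P'^{-1}-P^{-1})$ vector to $L$. This gives the required characteristic functions and preserves mutual absolute continuity. So the identified set contains $\mathcal E(P^-_{\mathcal N},P)$.

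For the last claim, put $W=M^\top U_0$, $\Omega=M^\top PM$ and $G=L-M\Omega^{-1}W$. For $x\perp\mathcal N$, (11) gives
$$\mathbb E_0\big[e^{i(h^\top W+x^\top L)}\big]=R_0(PMh)\,e^{-h^\top\Omega h/2}\,e^{-x^\top P^{-1}x/2}.$$
Each coordinate of $G$ has the form $x^\top L$ with $x\perp\mathcal N$. So among controls $G$ is independent of $W$ and has law $\mathrm N(0,\Xi)$, where $\Xi=P^{-1}-M\Omega^{-1}M^\top$.

The stated log odds are a function of $W$ plus $\beta^\top PG$. So among the treated, $G$ is independent of $W$ with law $\mathrm N(\Xi P\beta,\Xi)$.

Now take $P'\in[P^-_{\mathcal N},P^+_{\mathcal N}]$. In both groups, keep the law of $W$ and the mean of $G$, and change the variance of $G$ to $\Xi'=P'^{-1}-M\Omega^{-1}M^\top$. Since $\Omega=M^\top P'M$, the matrix $\Xi'$ is positive semidefinite with kernel $P'\mathcal N=P\mathcal N$. Its range therefore equals that of $\Xi$ and contains $\Xi P\beta$. The two new laws of $M\Omega^{-1}W+G$ are thus mutually absolutely continuous. They have the required characteristic functions because $\Xi'-\Xi=P'^{-1}-P^{-1}$. ∎

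*Proof of Corollary 2.* The matrix $P^+_{\mathcal N}-P^-_{\mathcal N}$ annihilates $\mathcal N$. It lies between $0$ and $\Delta$, so it also annihilates $V_0$. Theorem 2(1) and (2) give $\Leftarrow$ and the upper bound on the dimension.

If $Q\succ0$, Lemma 2 and Corollary 1(2) give $\ker(P-P^-)=\mathrm{span}(V_0)$. By Lemma 3(2), $\ker(P-P^-_{\mathcal N})=\mathcal K$. The inner ellipsoid $\mathcal E(P^-_{\mathcal N},P)$ and (2) then give $\Rightarrow$ and the lower bound on the dimension. ∎

### A.2 Proofs in Section 4

*Proof of Theorem 3.* Conditioning on $A=0$ changes the law of $U_0$ and leaves the other variables unchanged given $U_0$. The control covariances of $(U_t)_{t\le0}$ are therefore those of a Gaussian Markov chain. After recentering, and taking $\Gamma_t$ for $t<0$ to be the control regression coefficients, Assumptions 1 and 3 hold. Assumption 2 holds because the relevant covariance is $O_{\mathtt{post}}\mathrm{Var}_0(U_0)P'^{-1}C_{\mathtt{pre}}$.

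In the original coordinates put $\xi=\lambda^\top U_0$, $\sigma^2=\lambda^\top P'\lambda$, $\ell=e^{\xi-\sigma^2/2}$ and $m=B(P')\lambda$. The vectors $U_0-P'\lambda\xi/\sigma^2$ and $Y(0)-m\xi/\sigma^2$ are normal and independent of $(\xi,A)$. So the gap is
$$d=m\,(\mathbb E_1\xi-\mathbb E_0\xi)/\sigma^2,$$
which tends to $m$ as $\pi\to0$.

Relative to the population, the control law has density $1-\pi(\ell-1)+O(\pi^2(1+\ell^2))$. Weighting by $\ell$ turns the law of $\xi$ into $\mathrm N(\sigma^2,\sigma^2)$. Up to $O(\pi^2)$, therefore,
$$\mathbb E_0\xi=-\pi\sigma^2,\qquad\mathbb E_0\xi^2=\sigma^2-\pi\sigma^4,\qquad\mathbb E_0\xi^3=-\pi(\sigma^6+3\sigma^4).$$
The third cumulant of $\xi$ among controls is $-\pi\sigma^6+O(\pi^2)$, which is nonzero for small $\pi$. Hence $\mathcal G^\perp=\mathrm{span}(P'\lambda)$, and this line contains $\mathbb E_1U_0-\mathbb E_0U_0$. The selection coefficient of this structure thus lies in its subspace $\mathcal N$, and Corollary 2 gives point identification.

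(1) The third central moments are $k_{tss}=-\pi m_tm_s^2\{1+O(\pi)\}$. Their sampling errors are $O_p(N^{-1/2})=o_p(\pi)$. The error of $\hat d_s$ is $O_p((N\pi)^{-1/2})$. So $\hat d_t\to m_t$ in probability.

(2) Compare $\mathbb P_{P',\pi}$ with the structure of Theorem 1(2) that has the same $P'$, treated share $\pi$ and $Y_f(1)=0$. Relative to the normal system, their densities at $A=0$ and $A=1$ are
$$\Big(\frac1{1+\pi\ell},\ \frac{\pi\ell}{1+\pi\ell}\Big)\qquad\text{and}\qquad(1-\pi,\ \pi\ell).$$
Using $|(1+x)^{-1/2}-1|\le x/2$ for $x\ge0$, the squared Hellinger distance is at most
$$\mathbb E(\pi\ell/2+\pi)^2+\pi^3\,\mathbb E\ell^3/4=O(\pi^2).$$
For $N$ observations it is $O(N\pi^2)\to0$. The observed law of the comparison structure does not depend on $P'$, so the triangle inequality finishes the proof. ∎

*Proof of Theorem 4.* We first check (5) and (6). Since $K^\top S_{f,f}^\dagger K=C^\top(P^+)^{-1}C$ and $C$ has full row rank, $CFC^\top=\Delta$. With (1), this gives the formulas for $d^\pm$, as well as $q_1=\lambda^\top\Delta\lambda$ and $q_2=\omega^\top O\Delta O^\top\omega$. Also,
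$$d_{\mathtt{pre}}^\top H^\dagger\Sigma_{\mathtt{post},0}=\lambda^\top C_{\mathtt{pre}}C_{\mathtt{pre}}^\dagger O_{\mathtt{post}}^\dagger O_{\mathtt{post}}PV_0=d_0 .$$

Next suppose $\hat X=X+O_p(N^{-1/2})$ for some matrix $X$. By Weyl's inequality, thresholding keeps exactly $\mathrm{rank}\,X$ singular values with probability tending to one. The thresholded pseudoinverse then equals $h(\hat X^\top\hat X)\hat X^\top$, where $h(z)=1/z$ near the positive eigenvalues of $X^\top X$ and $h=0$ near zero. By the holomorphic functional calculus, this map is smooth near $X$, and it equals $X^\dagger$ at $X$.

Apply this first to the matrices $\Sigma_{>t,<t}$, then to $S_{p,p}$ and $S_{f,f}$, and then to $K^\top S_{f,f}^\dagger K$. It follows that $\hat q_j=q_j+O_p(N^{-1/2})$. So with probability tending to one, the square root is kept exactly when $q_1q_2>0$, and there it is smooth.

With probability tending to one, $\hat\tau^\pm$ are therefore fixed smooth functions of the sample mean of $\chi$, taking the values $\tau^\pm$ at $\mathbb E[\chi]$. The central limit theorem and the delta method give joint normality. Continuity of the gradients and the law of large numbers give consistency of $\hat\sigma^2_\pm$. Each end of the interval fails with limiting probability $\alpha/2$, and a union bound gives the coverage. ∎
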